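# Learning Others' Preferences: A Short Proof of the Monte–Robalino–Robson Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte, Robalino and Robson (2012) study populations with strict preferences who play uniformly drawn perfect information games on a fixed tree with $T$ terminal nodes. About $t^{1/\alpha}$ outcomes are available at date $t$. When $2<\alpha<T$, players with theory of mind reveal all but a vanishing fraction of their pairwise preferences to one another, while naive players have seen only a vanishing fraction of the possible games. This paper gives a short, self-contained proof of their full theorem. The proof uses no martingale theory and no induction on the number of players, and it strengthens convergence in probability to almost sure convergence.

## 1. Introduction

A player with *theory of mind* (*ToM*) treats the choices of others as evidence about their preferences, and carries that evidence from one game to the next. A *naive* player must learn each game separately. When does the first keep pace with a changing environment while the second falls behind?

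Monte, Robalino and Robson (2012), henceforth MRR, answer this for uniformly drawn games on a fixed tree with $T$ terminal nodes, where preferences are strict and transitivity is not used in inference. At date $t$ there are about $t^{1/\alpha}$ outcomes. There are then about $t^{2/\alpha}$ pairs to rank and $t^{T/\alpha}$ games to learn. Counting shows that *ToM* types cannot keep up if $\alpha<2$, and that naive types cannot if $\alpha<T$. The substance of the theorem is that each type does keep up above its threshold.

Why is this not immediate? A choice reveals a preference only at a node that earlier movers allow to be reached, and only if the reactions of later movers can be predicted. MRR deal with this by an induction over the players, an integer programming bound, an estimate of the rate of learning with error terms, and a convergence theorem for weak submartingales in the limit.

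The argument here has three steps. First, if many of some player's comparisons are unknown, a random game has a fair chance of containing a node whose best move depends on one of them. Second, at a *lowest* such node all continuations are predictable, so a choice there reveals something new. It may concern a later player's preferences, but this is harmless if the revelations about these players are counted together. Third, there are only $O(t^{2/\alpha})$ things to reveal by date $t$. If $\alpha>2$, dates of substantial ignorance must therefore be rare. But nothing is forgotten, so great ignorance at date $t$ would imply substantial ignorance at a fixed fraction of the earlier dates.

## 2. The Model

The model is that of MRR.

### 2.1. The Environment

There are $I\ge2$ large populations. The members of population $i$ share a complete and transitive preference $\succsim^i$ over a countable set of outcomes, and this preference is private information.

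The game tree is fixed. Population $i$ moves at stage $i$, and each decision node has $A\ge 2$ successors. There are thus $T=A^I$ terminal nodes and fewer than $T$ decision nodes.

In period $t$ a finite set $Z_t$ of $n_t$ outcomes is available. The period $t$ game is drawn uniformly from the $n_t^T$ assignments of these outcomes to terminal nodes, independently of the past. Equivalently, the terminal nodes receive independent uniform draws from $Z_t$.

**A1:** *No population is indifferent between distinct outcomes, and this is common knowledge among ToM types.*

**A2:** *Outcomes are added to an initial set $Z_0$ and never removed. For a fixed $\alpha>0$, the $k$-th addition occurs at date $\lfloor(|Z_0|+k)^\alpha\rfloor$.*[^1]

For large $t$, then, $n_t$ is the greatest integer below $(t+1)^{1/\alpha}$, so that

$$n_t/t^{1/\alpha}\longrightarrow1. \tag{1}$$

### 2.2. Strategies and Histories

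In each period the players are randomly matched, one from each population, and every match plays that period's game. The public history $H_t$ records the games through period $t$ and the distribution of play at the nodes reached. No individual affects this distribution, so play is myopic.

### 2.3. Cognitive Types

Naive types learn about a game only by exposure to it. *ToM* types optimize given their beliefs, understand that other players have preferences and act on them, and have common knowledge of this. A last mover of either type simply takes her best outcome.

A history *reveals* $z\succ^i z'$ if it is common knowledge among *ToM* types that it could not have occurred with $z'\succ^i z$. Let $R_t^i$ be the set of $(z,z')\in Z_t\times Z_t$ such that $z=z'$ or $H_{t-1}$ reveals how $i$ ranks the two.

For a node $x$ of the period $t$ game, let $v(x)$ be its backward induction outcome under the true preferences. This is unique by A1. Call a stage $j$ node $x$ **settled** if

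$$(v(x),v(y))\in R_t^j\quad\text{for every successor } y \text{ of } x.$$

The proof uses two properties of revelation in this model.

**R1:** *Revealed comparisons are true and remain revealed. Distinct outcomes are ranked by a history only if they have appeared together in some game.*

The second sentence reflects MRR's stipulation that transitivity is not used. If two outcomes have never appeared together, reversing that one comparison changes none of the games played.

**R2:** *Suppose populations $j,\dots,I-1$ are ToM. If a positive mass of matches reaches a stage $j$ node $x$, and every decision node strictly below $x$ is settled, then play reveals $j$'s ranking of $v(x)$ and $v(y)$ for every successor $y$.*

To see this, work upward from the last stage. At each node below $x$, the comparisons already revealed identify the mover's best continuation outcome. It is therefore common knowledge that each successor $y$ of $x$ leads to $v(y)$. The movers at $x$ choose a successor leading to $v(x)$, which they would not do if they preferred another $v(y)$. This is the inference illustrated in MRR's Figures 1 and 2.

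## 3. Results

Let $K_t^i=|R_t^i|$, and let $K_t^N$ be the number of distinct games in $H_{t-1}$. The fractions of pairs revealed and of games seen are[^2]

$$L_t^i=K_t^i/n_t^2\qquad\text{and}\qquad L_t^N=K_t^N/n_t^T.$$

The following is MRR's Theorem 2, with almost sure convergence in place of convergence in probability. Their Theorem 1 is the case $I=A=i=2$.

**Theorem:** *Assume A1–2 and fix $i\in\{1,\dots,I\}$. For the statements about $L_t^i$, suppose populations $i,\dots,I-1$ are ToM.[^3] Earlier movers may behave in any way.*

*A) If $\alpha<2$, then $L_t^i\to0$ and $L_t^N\to0$ surely.*

*B) If $\alpha>T$, then $L_t^i\to1$ and $L_t^N\to1$ almost surely.*

*C) If $2<\alpha<T$, then $L_t^i\to1$ almost surely, while $L_t^N\to0$ surely.*

The proof is in the Appendix.

## 4. Extensions

The draws need not be uniform. It suffices that, given the history, each game has probability at least $\kappa/n_t^T$ for a fixed $\kappa>0$. The proof bounds from below the fraction of games that guarantee a new revelation, or that have not yet been seen. The corresponding probabilities are at least $\kappa$ times those fractions.

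The claim that $L_t^i\to1$ for $\alpha>2$ also survives if *ToM* types use transitivity. The second sentence of R1 is needed only for the claim that $L_t^i\to0$.

## 5. Related Work

MRR's ideas were developed further by Kimbrough, Robalino and Robson (2014, 2017) and Robalino and Robson (2016). I know of no simpler proof of the theorem than the one below. I have not been able to consult the proofs in those later papers, however, so the comparison here is with MRR.

Several ingredients come from MRR. Section 7.1 is essentially their Lemma 1. The device of making every subgame at one stage informative, so that earlier movers are irrelevant, appears in their inequality (11). Proposition 1 below adapts their construction of a path from which every deviation is unattractive. Their construction needs the deviations to have been *revealed* unattractive, which ties it to what is already known about later players. Here the deviations need only *be* unattractive.

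That change is made possible by passing to a lowest unsettled node and counting the revelations about several players together. These two steps remove MRR's induction, their integer program and their error terms.

Proposition 3 replaces their appeal to Egghe (1984), and combines two familiar ideas. Bounding the number of periods of ignorance by the number of things to be learned is standard in learning theory (Littlestone, 1988; Kearns and Singh, 2002; Li, Littman and Walsh, 2008). MRR use a similar sum to identify the limit once they have shown that it exists. Passing from time averages to a limit is the classical Tauberian argument for slowly decreasing sequences (Hardy, 1949). No result from these sources is assumed.

## 6. Conclusions

The proof shows why the threshold for *ToM* types does not depend on the tree. More stages and more moves lower the chance of an informative game, and more stages add preferences to be learned. Both effects are constant factors. The threshold is set by the exponent in the number of facts to be learned, which is $2$ for pairs and $T$ for games.

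## 7. Appendix

### 7.1. When Learning Fails

A game contains at most $T^2$ ordered pairs of outcomes, so R1 gives $K_t^i\le n_t+T^2t$. Also $K_t^N\le t$. By (1),

$$L_t^i=O\big(t^{-1/\alpha}+t^{1-2/\alpha}\big)\qquad\text{and}\qquad L_t^N=O\big(t^{1-T/\alpha}\big).$$

Hence $L_t^i\to0$ surely if $\alpha<2$, and $L_t^N\to0$ surely if $\alpha<T$. Since $T\ge4$, this covers every claim of convergence to zero.

### 7.2. When Learning Succeeds

#### 7.2.1. Auxiliary Results

In the first two propositions $H_{t-1}$ is fixed, and probabilities refer to the draw of the period $t$ game.

**Proposition 1:** *Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/(4I)$. If $L_t^j\le1-\varepsilon$, then any given stage $j$ node is unsettled with probability at least $\delta^{T+1}$.*

**Proposition 2:** *Suppose populations $j,\dots,I-1$ are ToM, and a given stage $j$ node is unsettled with probability at least $u$. Then, with probability at least $(u/T)^T$, period $t$ play reveals a new comparison for one of the populations $j,\dots,I$.*

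**Proposition 3:** *Let $K_t$ be a nondecreasing sequence of nonnegative integer random variables, with $K_t$ determined by $H_{t-1}$. Suppose $K_t\le Q_t$, where $Q_t>0$ is deterministic and $Q_t/t^\beta$ has a finite positive limit for some $\beta\in(0,1)$. Suppose that for each $\varepsilon\in(0,1)$ there is a $c>0$ such that, for all $t$,*

$$K_t\le(1-\varepsilon)Q_t\quad\Longrightarrow\quad P\{K_{t+1}>K_t\mid H_{t-1}\}\ge c.$$

*Then $K_t/Q_t\to1$ almost surely.*

#### 7.2.2. Proof of the Claims of Convergence to One

Suppose $\alpha>T$. If $L_t^N\le1-\varepsilon$, the period $t$ game is new with probability at least $\varepsilon$. Proposition 3, with $K_t=K_t^N$, $Q_t=n_t^T$ and $\beta=T/\alpha$, gives $L_t^N\to1$ almost surely.

Suppose $\alpha>2$, and put

$$K_t=K_t^i+\dots+K_t^I,\qquad Q_t=(I-i+1)\,n_t^2,\qquad\beta=2/\alpha.$$

If $K_t\le(1-\varepsilon)Q_t$, then $L_t^j\le1-\varepsilon$ for some $j\ge i$. By Propositions 1 and 2, $K_{t+1}>K_t$ then has conditional probability at least $c=(\delta^{T+1}/T)^T$. Proposition 3 gives $K_t/Q_t\to1$ almost surely. This ratio is the average of $L_t^i,\dots,L_t^I$, each of which is at most one. Each of them therefore tends to one. ∎

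#### 7.2.3. Proof of Proposition 1

Let $x$ be the given node. Fix two paths from $x$ to terminal nodes that begin with different moves, and let $z,z'$ be the outcomes drawn at their ends. Every other terminal node below $x$ is reached by leaving these two paths at some node. Call the player who moves there its *deviator*.

Call an outcome *low* if some population ranks fewer than $\delta n_t$ outcomes of $Z_t$ weakly below it. By A1 there are at most $I\delta n_t$ low outcomes. So, with probability at least $\varepsilon-2I\delta=\varepsilon/2\ge\delta$, we have $(z,z')\notin R_t^j$ and neither $z$ nor $z'$ is low.

Condition on such a pair. Each other terminal node below $x$ independently receives, with probability at least $\delta$, an outcome that its deviator ranks weakly below both $z$ and $z'$. With probability at least $\delta^T$, all of them do.

In that event no player gains by leaving the two paths. Backward induction gives value $z$ to the successor of $x$ on the first path, and value $z'$ to the successor on the second. It also makes $v(x)$ whichever of the two $j$ prefers. Since $(z,z')\notin R_t^j$, the node $x$ is unsettled. ∎

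#### 7.2.4. Proof of Proposition 2

Call a node *critical* if it is unsettled but every decision node strictly below it is settled. Whenever the given node is unsettled, it or some node below it is critical: take a lowest unsettled one. There are fewer than $T$ decision nodes. By the union bound, some fixed node, at a stage $h\ge j$, is critical with probability at least $u/T$.

Whether a node is critical depends only on the outcomes below it. The subgames at stage $h$ are independent and identically distributed, and there are fewer than $T$ of them. So, with probability at least $(u/T)^T$, *every* stage $h$ node is critical.

In that event, whatever the earlier movers do, a positive mass of matches reaches a critical stage $h$ node. By R2, play there reveals all the comparisons needed to settle that node. At least one of them is new, because the node was unsettled. ∎

#### 7.2.5. Proof of Proposition 3

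Fix $\varepsilon$ and the corresponding $c$. Call date $s$ *bad* if $K_s\le(1-\varepsilon)Q_s$, and let $B_t$ be the number of bad dates among $1,\dots,t$. By hypothesis, $c\,P\{s\text{ is bad}\}\le E(K_{s+1}-K_s)$. Summing over $s$ gives

$$c\,E(B_t)\le Q_{t+1}=O(t^\beta).$$

Thus $\sum_k B_{2^k}/2^k$ has finite expectation, and its terms tend to zero almost surely. Since $B_t$ is nondecreasing, $B_t/t\to0$ almost surely.

Choose $\theta\in(0,1)$ with $\theta^\beta>1-\varepsilon$. For all large $t$, we have $Q_s\ge(1-\varepsilon)Q_t$ for every date $s\in[\theta t,t]$. If $K_t\le(1-\varepsilon)^2Q_t$ at such a $t$, then all these dates are bad, because

$$K_s\le K_t\le(1-\varepsilon)^2Q_t\le(1-\varepsilon)Q_s.$$

This forces $B_t/t\ge1-\theta$, which almost surely happens only finitely often. Hence $\liminf K_t/Q_t\ge(1-\varepsilon)^2$ almost surely. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

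[^1]: MRR also list $\alpha=0$. All of the infinitely many outcomes then arrive at date 1, so the uniform draw and the fractions below are undefined. Under any drawing rule, only finitely many games and nontrivial comparisons would be seen by each date, which is the content of part A of the theorem.

[^2]: These counts are taken at the start of period $t$. The end-of-period counts lie between those for $t$ and $t+1$. Since $n_{t+1}/n_t\to1$, the limits are the same under either convention.

[^3]: This is the hypothesis of MRR's proof (their Section 7.2.1). Their statement names only the populations after $i$, leaving implicit that $i$ herself responds optimally to commonly known continuations, as their inequality (11) requires. Some such condition is indispensable, since a population that always takes its first move reveals nothing. The last mover's type is immaterial.
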